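# A short proof of the Diaconis–Lebeau theorem on the Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Diaconis and Lebeau used micro-local analysis to study the Metropolis algorithm with steps of small size $h$ and uniform target on $[-1,1]$. They found the sharp rate of convergence in total variation, all the eigenvalues in a fixed neighbourhood of $1$ up to exponentially small errors, and the corresponding eigenfunctions. We give a short, self-contained proof of these results, valid for every bounded even proposal density supported in $[-1,1]$. The key step is an identity that turns the boundary problem on the half line into a positive definite operator of finite range.

## Contents

1. Introduction
2. The algorithm, its convergence, and an overview
3. The operator $1-K$ and the space $H_+$
4. The eigenfunctions of $K$ on the half line $[0,\infty[$
5. The spectrum of $K_h$ on the interval $[-1,1]$
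6. The bounds in total variation

## 1 Introduction

The Metropolis algorithm ([MRR+53]) was invented to sample configurations of hard discs. With one disc in one dimension, it is a random walk on $[-1,1]$ with steps of length at most $h$, in which any step that would leave the interval is cancelled.

Diaconis and Lebeau ([DL09]) proved that this walk mixes in time of order $h^{-2}$ and identified the rate (their theorem 2.1). They deduced this from a precise description of the spectrum near $1$ (their theorem 5.1). Most of their work concerns the half line. They locate the infinitely many complex solutions of $\hat\varphi(\zeta)=\lambda$, where $\varphi$ is the proposal density. They then study the associated series of exponentials by pseudodifferential operators of variable order, and compute a Fredholm index.

We prove both theorems without these tools. The substitute is one operator identity and one coercivity estimate, given in section 3. The hypotheses of [DL09] that $\varphi$ be smooth on $[-1,1]$ and positive at $\pm1$ become unnecessary. The intermediate results of [DL09] on complex zeros and Fredholm operators are neither used nor reproved.

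Section 2 states the convergence theorem and discusses earlier work. Sections 3 and 4 solve the problem on the half line. Section 5 states and proves the spectral theorem 5.1, and section 6 derives the total variation bounds.

## 2 The algorithm, its convergence, and an overview

### A. The Metropolis kernel

Throughout, $\varphi$ is a **bounded, even probability density vanishing outside $[-1,1]$**. Constants, written $C$ or implied by $\mathcal O$, depend only on $\varphi$ and may change from line to line. Set

$$\hat\varphi(\eta)=\int\varphi(z)\cos(\eta z)\,dz,\qquad \alpha=\int z^2\varphi(z)\,dz,\qquad \nu_0=-\inf_{\mathbb R}\hat\varphi .$$

The function $\hat\varphi$ is even and entire, with $\hat\varphi(\eta)=1-\alpha\eta^2/2+\mathcal O(\eta^4)$. On $\mathbb R\setminus\{0\}$ it satisfies $|\hat\varphi|<1$, and it tends to $0$ at infinity. Hence $0\le\nu_0<1$. Since translation is continuous in $L^2$, there are $\kappa,t_0>0$ such that

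$$\int_0^1\varphi(s)\varphi(s+t)\,ds\ge\kappa\qquad\text{for }|t|\le t_0. \tag{2.1}$$

For $0<h<1$, put $\varphi_h(x)=h^{-1}\varphi(x/h)$. The Metropolis operator on $[-1,1]$ is

$$K_hf(x)=m_h(x)f(x)+\int_{-1}^1\varphi_h(x-y)f(y)\,dy,\qquad m_h(x)=1-\int_{-1}^1\varphi_h(x-y)\,dy. \tag{2.2}$$

The holding probability $m_h$ is continuous. It lies in $[0,1/2]$, because $[-1,1]$ contains $[x,x+h]$ or $[x-h,x]$. The operator $K_h$ is a self-adjoint contraction of $L^2(U)$, where $U$ is the uniform law on $[-1,1]$, and it commutes with $x\mapsto-x$.

### B. Convergence

Let $m_x^n$ be the law of the chain after $n$ steps from $x$, and recall that

$$\|m_x^n-U\|_{TV}=\tfrac12\sup_{|g|\le1}\Big|K_h^ng(x)-\int g\,dU\Big|,$$

where $g$ runs over real Borel functions.

**Theorem 2.1** *There are $h_0,A>0$ such that the following holds for $0<h\le h_0$. Let $\lambda_1(h)$ be the second largest eigenvalue of $K_h$, and set $\gamma(h)=-h^{-2}\log\lambda_1(h)$. Then $\gamma(h)=\alpha\pi^2/8+\mathcal O(h^2)$, and*

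$$\tfrac12\,e^{-\gamma(h)nh^2}\le\sup_{x\in[-1,1]}\|m_x^n-U\|_{TV}\le A\,e^{-\gamma(h)nh^2}\qquad\text{for all }n\ge0. \tag{2.3}$$

*For every $M>0$ there is $C_M>0$, independent of $h$, such that*

$$\inf_{x\in[-1,1]}\|m_x^n-U\|_{TV}\ge C_M\qquad\text{for all }n\le M/h^2. \tag{2.4}$$

This contains theorem 2.1 of [DL09], with the same exponent on both sides of (2.3).

The closest later work is that of Diaconis, Lebeau and Michel ([DLM11]). For uniform proposals on Lipschitz domains, they bound the distance by $Ce^{-n\,\mathrm{gap}}$, using Nash inequalities and Weyl estimates. Under further regularity assumptions they identify the limits of the rescaled top eigenvalues. Michel ([Mic21]) treats domains with cusps, and Andrieu and Power ([AP26]) obtain spectral gap bounds by transferring Poincaré inequalities from diffusions. These methods apply in any dimension, but they do not give the exponentially accurate description in theorem 5.1. For steps comparable to the length of the interval, exact solutions appear in [CMST23].

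### C. An overview of the proof

On the whole line, $1-\varphi*{}$ has the symbol $1-\hat\varphi(\xi)$, which fails to be invertible only because of its double zero at $\xi=0$. Multiplication by $(1-i/\xi)(1+i/\xi)$ removes this zero. On the half line, the two factors are the Volterra operators

$$Vu(z)=u(z)+\int_0^zu,\qquad Wu(z)=u(z)+\int_z^\infty u .$$

Let $K$ be the Metropolis operator of the half line. We show that $V(1-K)W$ is positive definite and has finite range, with the holding term included. Such an operator remains invertible when a small exponential weight is introduced. A Neumann series then gives the eigenfunctions on the half line, and duality shows that they are stable. On the interval, an even or odd eigenfunction is close to one of them up to the midpoint, and its symmetry there quantizes the eigenvalue.

Several ingredients are borrowed.

- The passage from half line to interval by matching, quasimodes and orthogonality follows [DL09], as does the spectral splitting in section 6. A similar scheme is used for the fractional Laplacian in [Kwa12], and exponentially accurate quantization rules for Toeplitz band matrices are in [BGM10].
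- Dividing out real zeros of a symbol is classical for Wiener–Hopf equations ([Prö78]).
- Conjugation by a small exponential weight is the argument of Combes and Thomas ([CT73]).
- The comparison of different step lengths in lemma 3.1, and the separate treatment of the holding term in section 6, have counterparts in [DLM11].

No result from these works is assumed. We use only textbook facts: the open mapping theorem, the spectral theorem, and the invariance of the essential spectrum under compact perturbations.

## 3 The operator $1-K$ and the space $H_+$

For locally integrable $f$ on $[0,\infty[$, define

$$Kf(z)=m(z)f(z)+\int_0^\infty\varphi(z-y)f(y)\,dy,\qquad m(z)=\int_z^\infty\varphi\ \in[0,\tfrac12].$$

For $t\ge0$, let $\tau_tf(z)=f(z+t)$. This is a contraction of $L^2=L^2(0,\infty)$, with adjoint $\tau_t^*f(z)=1_{z\ge t}f(z-t)$. Separating the steps to the right from those to the left gives

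$$1-K=\int_0^1\varphi(t)\,(1-\tau_t^*)(1-\tau_t)\,dt. \tag{3.1}$$

Introduce the bounded operators

$$D_t=1-\tau_t+\int_0^t\tau_s\,ds,\qquad P=\int_0^1\varphi(t)\,D_t^*D_t\,dt .$$

For $c>0$, let $H_\pm$ be the spaces with norms $\|f\|_\pm=\|e^{\pm cz}f\|_{L^2}$. They are dual to each other under $\langle f,g\rangle=\int_0^\infty fg$. The operator $K$ is bounded on both and is symmetric for this pairing.

**Lemma 3.1** *If $c>0$ is small enough, $P$ is invertible on $H_+$.*

*Proof.* We first work in $L^2$. Fix $u\in L^2$ and put

$$\omega(t)=\|D_tu\|_{L^2},\qquad \mathcal E^2=\langle Pu,\bar u\rangle=\int_0^1\varphi\,\omega^2 .$$

Directly from the definition of $D_t$,

$$D_{s+t}=D_t+\tau_tD_s,\qquad \int_0^\infty e^{-t}D_t\,dt=1 .$$

The first identity gives

$$\omega(s+t)\le\omega(s)+\omega(t),\qquad \omega(t)\le\omega(s)+\omega(s+t).$$

Multiply the last inequality by $\varphi(s)\varphi(s+t)$ and integrate over $s\in[0,1]$. For $0\le t\le t_0$, (2.1) and Cauchy–Schwarz yield

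$$\kappa\,\omega(t)\le2\|\varphi\|_\infty\int_0^1\varphi\,\omega\le2\|\varphi\|_\infty\,\mathcal E .$$

By subadditivity, $\omega(t)\le C(1+t)\mathcal E$ for all $t\ge0$. The second identity now gives

$$\|u\|_{L^2}\le\int_0^\infty e^{-t}\omega(t)\,dt\le C\mathcal E .$$

So the self-adjoint operator $P$ is invertible on $L^2$.

Conjugation by $e^{cz}$ multiplies $\tau_s$ by $e^{-cs}$ and $\tau_s^*$ by $e^{cs}$. Only shifts with $s\le1$ occur in $P$. Hence $e^{cz}Pe^{-cz}=P+\mathcal O(c)$ in operator norm on $L^2$, and this is invertible for small $c$. $\square$

Fix such a $c$ from now on. Since $1\in H_-$ and $K1=1$, we have

$$\int_0^\infty(1-K)g=0\qquad\text{for all }g\in H_+. \tag{3.2}$$

This is the only obstruction to inverting $1-K$.

**Proposition 3.2** *If $F\in H_+$ and $\int_0^\infty F=0$, there is exactly one $g\in H_+$ with $(1-K)g=F$.*

*Proof.* The shift $\tau_s$ has norm at most $e^{-cs}$ on $H_+$, so $W=1+\int_0^\infty\tau_s\,ds$ is bounded on $H_+$. By inspection, $(1-\tau_t)W=D_t$ and $V(1-\tau_t^*)=D_t^*$. Therefore (3.1) gives

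$$V(1-K)W=P\qquad\text{on }H_+ . \tag{3.3}$$

Since $F$ has integral zero, $VF=F-\int_z^\infty F$ belongs to $H_+$. Set $g=WP^{-1}VF\in H_+$. By (3.3), $V(1-K)g=VF$. The operator $V$ is injective: if $Vu=0$, then $w=\int_0^zu$ solves $w'+w=0$ with $w(0)=0$. Hence $(1-K)g=F$.

If $g\in H_+$ and $(1-K)g=0$, then $\int_0^1\varphi(t)\|g-\tau_tg\|_{L^2}^2\,dt=0$ by (3.1). So $g$ is periodic and square integrable, and $g=0$. $\square$

## 4 The eigenfunctions of $K$ on the half line $[0,\infty[$

In this section $\eta$ is small and $\lambda=\hat\varphi(\eta)$. In particular $|\lambda-m|\ge1/4$. The identity

$$(\lambda-m(z))f(z)=\int_0^\infty\varphi(z-y)f(y)\,dy-(K-\lambda)f(z) \tag{4.1}$$

converts weighted $L^2$ bounds into pointwise bounds:

$$|f(z)|\le4|(K-\lambda)f(z)|+Ce^{\mp cz}\|f\|_\pm . \tag{4.2}$$

**Theorem 4.1** *There is a function $b$, holomorphic near $1$ and real on the real axis, with $b(\lambda)=\mathcal O((1-\lambda)^2)$, such that for all small $\eta\in\mathbb C$ the equation $Ke=\lambda e$ has a solution*

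$$e_\eta(z)=\cos(\eta z)+b(\lambda)\frac{\sin(\eta z)}\eta+g_\eta(z),\qquad |g_\eta(z)|\le C|\eta|^2e^{-cz}. \tag{4.3}$$

*The remainder $g_\eta(z)$ is continuous in $z$, holomorphic in $\eta$, and real for real $\eta$.*

*Proof.* The functions $\cos(\eta z)$ and $\sin(\eta z)/\eta$ satisfy $\varphi*p=\lambda p$ on $\mathbb R$. Their images under $K-\lambda$ therefore come only from the rejected steps. These images are, respectively,

$$\chi_\eta(z)=\int_0^\infty\varphi(z+y)\big(\cos\eta z-\cos\eta y\big)\,dy,\qquad \sigma_\eta(z)=\int_0^\infty\varphi(z+y)\,\frac{\sin\eta z+\sin\eta y}{\eta}\,dy .$$

Both are continuous in $z$, supported in $[0,1]$, and even and entire in $\eta$. Moreover

$$\chi_\eta=\mathcal O(\eta^2),\qquad \int_0^\infty\chi_\eta=0,\qquad \int_0^\infty\sigma_0=\frac\alpha2 ,$$

the middle equality by antisymmetry in $(z,y)$. Consider

$$T_\eta:\mathbb C\times H_+\to H_+,\qquad T_\eta(\beta,g)=\beta\sigma_\eta+(K-\lambda)g .$$

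By (3.2) and proposition 3.2, $T_0$ is bijective: integration determines $\beta$, and the proposition then determines $g$. So for small $\eta$ the inverse $T_\eta^{-1}$ exists, is uniformly bounded, and is even and holomorphic in $\eta$. Put

$$(\beta,g_\eta)=-T_\eta^{-1}\chi_\eta=\mathcal O(\eta^2).$$

Since $\beta$ is even in $\eta$ and $\hat\varphi''(0)\ne0$, we can write $\beta=b(\lambda)$ with $b$ holomorphic. For real $\lambda$ all the data are real, and so are $b(\lambda)$ and $g_\eta$.

By construction, $(K-\lambda)g_\eta=-\chi_\eta-\beta\sigma_\eta$, which means that $Ke_\eta=\lambda e_\eta$. Formula (4.1) gives the stated regularity of $g_\eta$, and (4.2) gives its bound. Finally, integrating the equation for $g_\eta$ and using (3.2), we get

$$\beta\int\sigma_\eta+(1-\lambda)\int g_\eta=0 .$$

Thus $\beta=\mathcal O(\eta^4)$. $\square$

The same operator $T_\eta$ shows that approximate solutions are close to multiples of $e_\eta$.

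**Theorem 4.2** *For small real $\eta$ and every real $f\in H_-$, there is $a\in\mathbb R$ such that*

$$\|f-ae_\eta\|_-\le C\|(K-\lambda)f\|_- .$$

*Proof.* As $\eta\to0$, $\langle e_\eta,\sigma_\eta\rangle\to\alpha/2\neq0$. So we can choose $a$ such that $r=f-ae_\eta$ satisfies $\langle r,\sigma_\eta\rangle=0$. Any $v\in H_+$ can be written as $T_\eta(\beta,g)$ with $\|g\|_+\le C\|v\|_+$. Then

$$|\langle r,v\rangle|=|\langle r,(K-\lambda)g\rangle|=|\langle(K-\lambda)f,g\rangle|\le C\|(K-\lambda)f\|_-\|v\|_+ .$$

Take the supremum over $\|v\|_+\le1$. $\square$

In particular, for small real $\eta$ every bounded solution of $Ke=\lambda e$ is a multiple of $e_\eta$. Hence, under the hypotheses of [DL09], our $b$ is the function $b$ of their theorem 4.3.

Define the phase shift

$$\Gamma(\eta)=-\arctan\frac{b(\hat\varphi(\eta))}{\eta} .$$

This is formula 5.6 of [DL09]. The function $\Gamma$ is odd and holomorphic near $0$, and $\Gamma(\eta)=\mathcal O(\eta^3)$. For small real $\eta$, the function $E_\eta=\cos(\Gamma(\eta))\,e_\eta$ satisfies

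$$E_\eta(z)=\cos(\eta z+\Gamma(\eta))+G_\eta(z),\qquad |G_\eta(z)|\le C\eta^2e^{-cz},\qquad |\partial_\eta E_\eta(z)|\le C(1+z). \tag{4.4}$$

The last bound follows from Cauchy's estimate for $g_\eta(z)$.

## 5 The spectrum of $K_h$ on the interval $[-1,1]$

Fix $\eta_*>0$ so small that section 4 applies on $[0,2\eta_*]$, and that on this interval

$$|\Gamma'|\le\tfrac12,\qquad \cos\Gamma\ge\tfrac12,\qquad \sin\eta\ge\tfrac\eta2,\qquad \hat\varphi\ge\tfrac34,\qquad -\hat\varphi'(\eta)\ge\tfrac{\alpha\eta}2 .$$

We also require that $\{\xi\in\mathbb R:\hat\varphi(\xi)\ge\hat\varphi(\eta_*)\}=[-\eta_*,\eta_*]$. For an integer $k\ge0$, let $\eta_k=\eta_k(h)$ be the solution in $[0,2\eta_*]$, when there is one, of

$$\eta_k+h\,\Gamma(\eta_k)=\frac{hk\pi}2 . \tag{5.1}$$

It is unique, and it is the number written $B(hk\pi/2,h)$ in [DL09].

**Theorem 5.1** *There are $\delta_1\in\,]0,1/4]$ and $c_1,c_2>0$ such that the following holds for all $0<h<1$.*

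*The spectrum of $K_h$ is contained in $[-\nu_0,1]$ and is discrete outside $[0,1/2]$. In $[1-\delta_1,1]$ it consists of simple eigenvalues $1=\lambda_0>\lambda_1>\dots>\lambda_N$, where $N=N(h)$. For $0\le k\le N$,*

$$|\lambda_k-\hat\varphi(\eta_k)|\le c_1e^{-c_2/h}, \tag{5.2}$$

*and $\lambda_k$ has an eigenfunction*

$$\varepsilon_k(x)=\cos\Big(\eta_k\frac{x+1}h\Big)+\frac{b(\hat\varphi(\eta_k))}{\eta_k}\sin\Big(\eta_k\frac{x+1}h\Big)+r_k(x),\qquad |r_k(x)|\le c_1(1-\lambda_k)\,e^{-c_2(1-|x|)/h}. \tag{5.3}$$

*(For $k=0$ this reads $\varepsilon_0=1$.) Uniformly in $0<\delta\le\delta_1$, the Weyl law holds:*

$$\#\{k:\lambda_k\ge1-\delta\}=\frac1{\pi h}\int_{\hat\varphi(\xi)\ge1-\delta}d\xi+\mathcal O(1). \tag{5.4}$$

*As $h\to0$,*

$$1-\lambda_1=1-\hat\varphi(\pi h/2)+\mathcal O(h^5)=\frac{\alpha\pi^2h^2}8+\mathcal O(h^4). \tag{5.5}$$

*Proof.* Since $m_h\ge0$, Plancherel's formula gives $K_h\ge-\nu_0$. Since $K_h$ is a compact perturbation of multiplication by $m_h$, its essential spectrum lies in $[0,1/2]$. This proves the first assertion. By (2.2), an eigenfunction with eigenvalue greater than $1/2$ can be taken continuous, and it then satisfies the eigenvalue equation at every point.

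Put $\ell=1/h$ and use the variable $z=(x+1)/h\in[0,2\ell]$. At points $z\le2\ell-1$, the operators $K_h$ and $K$ are given by the same formula. *Parity* refers to the reflection $z\mapsto2\ell-z$, and $\|\cdot\|$ is the norm of $L^2([0,2\ell],dz)$.

In steps 1–4 we assume $h\le h_0$, with $h_0$ small, and we take $\delta_1=1-\hat\varphi(\eta_*)$. We write $u\approx v$ when $|u-v|\le Ce^{-\ell/C}$, uniformly in all variables. Errors of this size remain of this size after multiplication by a power of $\ell$, or after taking a square root.

Set

$$\theta(\eta)=\ell\eta+\Gamma(\eta),\qquad \mu_k=\hat\varphi(\eta_k).$$

Then $\ell/2\le\theta'\le3\ell/2$ and $\theta(\eta_k)=k\pi/2$. Consequently

$$\eta_{k+1}-\eta_k\ge h,\qquad \mu_k-\mu_{k+1}\ge\frac\alpha4(\eta_{k+1}^2-\eta_k^2)\ge\frac{\alpha h^2}4 . \tag{5.6}$$

**Step 1. Each $\mu_k$ is close to the spectrum.** Define

$$q_k(z)=\cos(\eta_kz+\Gamma(\eta_k))+G_{\eta_k}(z)+(-1)^kG_{\eta_k}(2\ell-z).$$

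The cosine equals $\cos(k\pi/2+\eta_k(z-\ell))$, so $q_k$ has parity $(-1)^k$. By (4.4), $q_k\approx E_{\eta_k}$ on $[0,\ell+1]$. Hence $(K_h-\mu_k)q_k\approx0$ on $[0,\ell]$, and by parity on $[0,2\ell]$.

We have $q_0=1$. For $k\ge1$, the squared norm of the cosine is

$$\ell-\frac{\sin2\Gamma(\eta_k)}{2\eta_k}\ge\ell-\frac12,$$

while the other two terms have bounded norm. Thus

$$\|q_k\|^2\ge\ell/2,\qquad \sup|q_k|\le C. \tag{5.7}$$

Since $K_h$ is self-adjoint, it follows that $\operatorname{dist}(\mu_k,\operatorname{Spec}K_h)\approx0$.

**Step 2. Each even or odd eigenfunction is close to a multiple of some $q_k$.** Let $f$ be a real eigenfunction, even or odd, with eigenvalue $\lambda=\hat\varphi(\eta)$, where $0\le\eta\le\eta_*$. Normalize it by $\sup|f|=1$ and extend it by zero to $[0,\infty[$.

Then $(K-\lambda)f$ is bounded by $2$ and supported in $[2\ell-1,2\ell+1]$. Theorem 4.2 gives a number $a$ with $\|f-aE_\eta\|_-\le Ce^{-2c\ell}$. By (4.2), $f\approx aE_\eta$ on $[0,\ell+1]$. By parity, $|f|$ takes the value $1$ on $[0,\ell]$, and $E_\eta$ is uniformly bounded, so $|a|\ge1/C$. After dividing $f$ by $a$, we have

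$$f\approx E_\eta\quad\text{on }[0,\ell+1].$$

In particular, with $\theta=\theta(\eta)\ge0$,

$$f(\ell+t)\approx\cos(\theta+\eta t)\qquad\text{for }|t|\le1 .$$

If $f$ is odd, taking $t=0$ gives $\cos\theta\approx0$. If $f$ is even, comparing $t=1$ with $t=-1$ gives $\sin\theta\sin\eta\approx0$. In that case $|\sin\theta|\le\theta\le3\ell\sin\eta$, so

$$\sin^2\theta\le3\ell\,|\sin\theta\sin\eta|\approx0 .$$

In both cases $\theta\approx k\pi/2$ for an integer $k\ge0$ such that $f$ has parity $(-1)^k$.

Since $\theta'\ge\ell/2$, the number $\eta_k$ exists and $\eta\approx\eta_k$. By (4.4), $f\approx E_\eta\approx E_{\eta_k}\approx q_k$ on $[0,\ell]$. Using parity once more,

$$\lambda\approx\mu_k,\qquad f\approx q_k\quad\text{on }[0,2\ell]. \tag{5.8}$$

We call $k$ the *label* of $f$.

**Step 3. Counting.** The spectral subspace of $[1-\delta_1,1]$ has an orthogonal basis of real eigenfunctions, each even or odd. Normalize them as in step 2. Two of them cannot share a label $k$, since their scalar product would be $\approx\|q_k\|^2\ge\ell/2$. The spacing (5.6) is much larger than the errors in (5.8). So the eigenvalues are simple, and they decrease as the label increases.

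Suppose that $k$ is a label and $0\le j<k$. Step 1 gives a point of the spectrum that is $\approx\mu_j$. It lies above the eigenvalue labelled $k$, so it is an eigenvalue in $[1-\delta_1,1]$. By (5.6), its label can only be $j$. The labels are therefore exactly $0,1,\dots,N$, and (5.2) follows.

Write $1-\delta=\hat\varphi(\xi_0)$ with $0<\xi_0\le\eta_*$. By step 1, (5.6) and (5.8), the left side of (5.4) differs by at most one from

$$\#\{k:\eta_k\le\xi_0\}=\Big\lfloor\frac{2\theta(\xi_0)}\pi\Big\rfloor+1=\frac{2\xi_0}{\pi h}+\mathcal O(1).$$

This is (5.4). Since $\Gamma(\eta)=\mathcal O(\eta^3)$, equation (5.1) gives $\eta_1=\pi h/2+\mathcal O(h^4)$. Together with (5.2), this proves (5.5).

**Step 4. The eigenfunctions.** Let $1\le k\le N$. Take $f$ as in (5.8) and put $\varepsilon_k=f/\cos\Gamma(\eta_k)$. The two explicit terms in (5.3) add up to $\cos(\eta_kz+\Gamma(\eta_k))/\cos\Gamma(\eta_k)$. With $d=\min(z,2\ell-z)=(1-|x|)/h$, formulas (4.4) and (5.8) give

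$$|r_k|\le C\eta_k^2e^{-cd}+Ce^{-\ell/C}.$$

Now $d\le\ell$, and $h^2\le\eta_k^2\le C(1-\lambda_k)$ by (5.6) and (5.2). This proves (5.3).

For section 6 we record two consequences of (5.6), (5.7) and (5.8):

$$\lambda_k-\lambda_{k+1}\ge\alpha h^2/8,\qquad \sup|\varepsilon_k|\le C\|\varepsilon_k\|_{L^2(U)} . \tag{5.9}$$

**Step 5. The range $h_0\le h<1$.** The interval $[0,2\ell]$ contains $[z,z+1]$ or $[z-1,z]$ for each of its points $z$. So (2.1) gives $K_h^2(z,dy)\ge\kappa\,1_{|z-y|\le t_0}\,dy$ on this interval. Its length lies between $2$ and $2/h_0$. Iterating, we obtain Doeblin's condition $K_h^{n_0}(z,\cdot)\ge\kappa'U$, with $n_0$ and $\kappa'>0$ independent of $h$.

Thus $K_h^{n_0}$ has norm at most $1-\kappa'$ on the functions of mean zero in $L^2(U)$. After decreasing $\delta_1$, we have $N=0$ for all these $h$, and the remaining assertions are immediate. $\square$

## 6 The bounds in total variation

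We now prove theorem 2.1. Take $h$ small, so that $N\ge2$ and (5.9) holds. The expansion of $\gamma(h)$ follows from (5.5), and $e^{-\gamma(h)nh^2}=\lambda_1^n$.

**1. The lower bounds.** For $k\ge1$ the function $\varepsilon_k$ has mean zero, so

$$\|m_x^n-U\|_{TV}\ge\frac{|\varepsilon_k(x)|}{2\sup|\varepsilon_k|}\,\lambda_k^n .$$

Taking $k=1$, and $x$ a maximum point of $|\varepsilon_1|$, gives the lower bound in (2.3).

By (5.1) and (5.3), for $k=1,2$ the function $\varepsilon_k(x)$ tends uniformly to $\cos(k\pi(x+1)/2)$ as $h\to0$. Since $\max(|\cos t|,|\cos2t|)\ge1/2$ for all real $t$, we get $\|m_x^n-U\|_{TV}\ge\lambda_2^n/5$ for all $x$ when $h$ is small. As $\lambda_2\ge e^{-Ch^2}$, this proves (2.4).

**2. The upper bound.** For $n\le h^{-2}$ we have $\lambda_1^n\ge1/C$, and there is nothing to prove. Let $u_k=\varepsilon_k/\|\varepsilon_k\|_{L^2(U)}$. These functions are uniformly bounded, by (5.9). For a real Borel function $g$ with $|g|\le1$, write

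$$g=\int g\,dU+\sum_{k=1}^Na_ku_k+v,\qquad a_k=\int gu_k\,dU,\qquad |a_k|\le1 .$$

Since $N\le C/h$, we have $\sup|v|\le C/h$. Set $\rho=\max(\nu_0,1-\delta_1)\in[3/4,1[$. The spectral theorem gives $\|K_h^nv\|_{L^2(U)}\le\rho^n$.

By (2.2), $m_h\le1/2$ and $\varphi_h\le C/h$, the numbers $s_n=\sup|K_h^nv|$ satisfy

$$s_{n+1}\le\tfrac12s_n+Ch^{-1}\rho^n .$$

Since $\rho\ge3/4$, induction gives $s_n\le Ch^{-1}\rho^n$. Therefore, for every $x\in[-1,1]$,

$$\|m_x^n-U\|_{TV}\le C\sum_{k=1}^N\lambda_k^n+Ch^{-1}\rho^n .$$

Now let $n\ge h^{-2}$. By (5.9), $0<\lambda_k\le\lambda_1e^{-(k-1)\alpha h^2/8}$, so the sum is at most

$$\lambda_1^n\sum_{j\ge0}e^{-j\alpha/8}\le C\lambda_1^n .$$

For $h$ small we have $\lambda_1\ge\sqrt\rho$, and hence

$$h^{-1}\rho^n\le\sqrt n\,\rho^n\le C\rho^{n/2}\le C\lambda_1^n .$$

This gives the upper bound in (2.3) and proves theorem 2.1. $\square$
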